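# Offline Calibration of Multi-Round Human–AI Collaboration with Concurrent Conversations

Claude

*Autonomous unpublished manuscript*

## Abstract

A conversational assistant changes the data on which it is calibrated, because each prediction set affects what the human says next. Noorani et al. (2026) concluded from this that offline calibration is infeasible, and they control counterfactual harm and complementarity only on average over time. We show that a fixed policy can be calibrated offline, with a finite-sample guarantee for each new user and no assumption on how humans react. We also determine the number of participants this takes, up to logarithmic factors.

The answer depends on how many conversations can be kept open at once. Consider conversations of $N$ rounds, an error budget $a$ per round to be met to a fixed relative accuracy, and at most $B$ counted errors per conversation. With $w$ open conversations, the optimal number of participants is $\widetilde\Theta\big(N/(a(1+aw))\big)$ below a critical width $\widetilde\Theta(\sqrt B/a)$, and $\widetilde\Theta(\sqrt B/a)$ above it. For the errors of Noorani et al., concurrency gives essentially no benefit up to the critical width and then reduces the cost by a factor of $N$. Passive logs require exponentially many participants.

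## 1 Introduction

Before an assistant is released, its designer would like to fix its behavior and certify how often it will remove a correct answer or fail to supply a missing one. For a single exchange, conformal prediction provides this certificate [2]. In a dialogue, the scores at a later round depend on the sets shown earlier. A change of threshold can therefore invalidate the conversations used to choose it.

Noorani, Kiyani, Hassani and Pappas [1] identify this obstacle and respond with an online algorithm. Their guarantee holds for every sequence of users. However, it concerns a running average under thresholds that keep changing, and it does not bound the risk faced by a given user. This leaves a basic question: *can a fixed multi-round policy be calibrated for humans who react arbitrarily, and how many humans does it take?*

A study has an option that an online algorithm lacks. It can pause many conversations at the same round, choose that round's thresholds, and let the same people continue. We call the number of simultaneously open conversations the *width* of the study. We obtain three results.

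*(i) Exact offline calibration.* When conversations advance together, the Beta law of split conformal prediction holds under arbitrary feedback, for both principles and any number of rounds (Theorem 5.1).

*(ii) An algorithm for every width.* We calibrate every round so that its error budget is respected and almost fully used (Theorem 5.2). Our formulation includes the "any miss in the conversation" errors of [1] and a separate guarantee at each round.

*(iii) Matching lower bounds.* No study improves on this algorithm by more than logarithmic factors (Theorem 6.1). This holds even if the study screens participants, replaces them at any time, and tries different continuations on different people. This is the main technical contribution.

Two cases illustrate the result. Logarithmic factors are omitted.

| Requirement | Participants, one at a time | Critical width | Participants, above the critical width |
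|---|---|---|---|
| Probability $\varepsilon$ of any miss, spread evenly over rounds | $N^2/\varepsilon$ | $N/\varepsilon$ | $N/\varepsilon$ |
| Probability $\varepsilon$ of a miss at each round | $N/\varepsilon$ | $\sqrt N/\varepsilon$ | $\sqrt N/\varepsilon$ |

In the first case the cost stays at $N^2/\varepsilon$ until the critical width. In the second, participants times width is $N/\varepsilon^2$ for widths between $1/\varepsilon$ and $\sqrt N/\varepsilon$.

## 2 Related Works

**Collaborative and Sequential Prediction Sets.** We use the principles of [2] and the protocol and rules of [1]. The closest offline method is COINS [3], which spends a count of exclusions across stages. Its basic guarantee assumes that the observations are exchangeable given the stagewise score functions. In our setting these functions depend on earlier thresholds, and hence on the calibration sample. Theorem 5.1 uses the same order-statistic recursion. Its proof is the classical argument for sequentially chosen statistically equivalent blocks [4, 5], applied to two interleaved cohorts.

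**Calibration under Feedback.** Performative and interactive calibration methods repeatedly deploy a whole predictor and update it from the response [6, 7, 8], typically under a bound on the sensitivity of that response. Other work seeks stable mixtures of predictors [9]. We obtain a single policy without a sensitivity bound, using only the fact that a set cannot affect earlier rounds.

**Adaptive Data Analysis.** Reusing a cohort across rounds is a form of adaptive data analysis [10, 11]. Our upper bound combines known tools: generalization from differential privacy [11, 12], dyadic counters [13], and charging privacy loss only to the individuals a query touches [14, 15]. We keep the relative accuracy fixed. For the dependence on accuracy in the standard model, see [16, 17].

Our lower bound starts from interactive fingerprinting [18, 19] and the fingerprinting lemma [20]. Those attacks, like their bounded-space version [21], follow one sequence of queries against data collected in advance. A study can recruit fresh people at any time and explore a tree of continuations. Handling these two abilities is the new part of the argument, and it produces the dependence on width.

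## 3 Background: Online Multi-Round Collaboration

We recall the protocol of [1]. A problem has a true label $y^\star\in\mathcal Y$. At round $r$, the human sends a set $H_r$ and a message, and the AI replies with a set $C_r$ and a message. The human stops after at most $N$ rounds.

For $k\in\{\mathrm{CH},\mathrm{Comp}\}$, a binary rule $R^k$ specifies the rounds at which the AI should include a label if that label is true. The error $E^k$ equals one if $y^\star\notin C_r$ at some such round. Each rule is dominated by an *activation* $\bar R^k(y,H_{1:r})$, which is known at round $r$. The experiments of [1] use

$$\bar R^{\mathrm{CH}}=\mathbf 1\{y\in H_r\},\qquad \bar R^{\mathrm{Comp}}=\mathbf 1\{y\notin H_r\}.\tag{1}$$

Let $\mathcal T_r$ be the transcript through the human's $r$-th message, and let $s$ be a positive nonconformity score. The AI shows

$$C_r=\big\{y:\ s(\mathcal T_r,y)\le \theta_r^{\mathrm{CH}}\bar R^{\mathrm{CH}}(y,H_{1:r})+\theta_r^{\mathrm{Comp}}\bar R^{\mathrm{Comp}}(y,H_{1:r})\big\}.\tag{2}$$

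In [1], the thresholds are constant within a conversation and are updated between conversations. After $T$ conversations, the average errors exceed their targets $\varepsilon$ and $\delta$ by at most $O(1/T)$.

**Example 3.1.** A human first proposes a wrong label with score $1/2$ and then proposes the truth. If the wrong label was kept, the score of the truth is uniform on $(0,1/2]$. Otherwise it is uniform on $(1/2,1]$. A constant harm threshold gives harm probability zero if it is at least $1/2$, and one otherwise. The online algorithm thus attains its average by harming some users with certainty. Randomizing over its past thresholds has the same defect. Thresholds that depend on the round can attain harm probability exactly $\varepsilon$.

## 4 Problem Formulation: Calibration Studies

### 4.1 Populations and Schedules

A *participant* $Z$ comprises a problem, its label, and all the randomness of the human and the language model. Thus $Z$ determines how the conversation responds to every possible sequence of sets. Participants and future users are independent draws from an unknown population $P$. Their responses are otherwise arbitrary.

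A *schedule* $\theta=(\theta_r^k)$ of nonnegative thresholds defines a fixed policy through (2). Write

$$X_r^k(Z,\theta_{<r})=\bar R^k(y^\star,H_{1:r})\,s(\mathcal T_r,y^\star),$$

with $X_r^k=0$ once the conversation has ended. A *miss* of type $k$ occurs at round $r$ if $X_r^k>\theta_r^k$. By (2), $E^k=1$ implies a miss of type $k$. The converse holds when $R^k$ equals its activation and the two activations are disjoint.

### 4.2 Calibration Requirements

Fix an integer $1\le B\le N$. We *count* only the first $B$ misses of each type in a conversation, and define

$$\mu_r^k(\theta)=P(\text{a counted miss of type }k\text{ occurs at round }r).$$

The user specifies budgets $a_r^k\in(0,1)$ and a relative accuracy $\gamma\in(0,1/2]$. Put $a=\min_{k,r}a_r^k$.

> A schedule is **calibrated** if, for every $k$ and $r$,
> $$\mu_r^k(\theta)\le a_r^k,\qquad\text{and}\qquad \mu_r^k(\theta)\ge(1-\gamma)a_r^k\ \text{ unless }\theta_r^k=0.$$

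The first condition protects the user. The second prevents needlessly large sets, such as showing every label. With $B=1$ and budgets $\varepsilon/N$ and $\delta/N$, calibration implies $P(E^{\mathrm{CH}}=1)\le\varepsilon$ and $P(E^{\mathrm{Comp}}=1)\le\delta$. With $B=N$, it controls the miss probability of each round separately.

Except in Section 5.1, we use finite-precision scores with few ties.

**Assumption 4.1.** Scores lie in $\{1,\dots,G\}$, where $G$ is a power of two. For every $k,r,\theta$ and $g\ge1$, we have $P(X_r^k=g)\le\gamma a/4$.

**Remark 4.1.** This does not restrict the human. The AI can enforce the bound on ties by appending a random digit with $\lceil4/(\gamma a)\rceil$ possible values to each score. Our bounds depend only logarithmically on $G$.

### 4.3 Study Protocol

A *study* is an adaptive, possibly randomized sequence of three kinds of moves:

- recruit a participant, and observe the true label and the first message;
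- show any set to an open participant, and observe the response;
- close a conversation permanently.

The study never observes a response to a set it did not show. It recruits at most $n$ participants, keeps at most $w$ open at any time, and finally outputs a schedule. Every online algorithm in the protocol of [1] has width $w=1$. A study is *passive* if each conversation is conducted without information from the others, as in a log collected under a fixed policy.

Fix $\beta\in(0,1/4]$. A study *succeeds* if, for every population satisfying Assumption 4.1, its output is calibrated with probability at least $1-\beta$. Throughout,

$$\ell=\ln\frac{NG}{a\gamma\beta}.$$

## 5 Algorithms and Guarantees

### 5.1 Exact Calibration

Here scores are real, and each $X_r^k$ has no atom except at zero. Replace the value zero by an independent uniform variable on $(-1,0)$, regarded as part of $Z$.

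Recruit one cohort of $m$ participants for each rule. Choose positive integers $j_r^k$ with $j^k:=\sum_rj_r^k\le m$. At round $r$, mark the $j_r^k$ unmarked members of cohort $k$ with the largest values of $X_r^k$. Let $t_r^k$ be the smallest of these values, and set $\theta_r^k=\max\{t_r^k,0\}$. Then show the sets (2) to both cohorts and proceed.

**Theorem 5.1 (Exact law under arbitrary feedback).** *For each $k$, there is a random variable $V^k\sim\mathrm{Beta}(j^k,m+1-j^k)$ such that a new user satisfies*

$$\mathbb P(E^k=1\mid\text{study})\le V^k.$$

*In particular, $\mathbb P(E^k=1)\le j^k/(m+1)$. Equality holds in the display if $R^k$ equals its activation, the activations are disjoint, and all $t_r^k$ are positive.*

For instance, with six rounds, one mark per round and $119$ participants in the harm cohort, a new user's harm probability is at most $0.05$.

### 5.2 Calibration at Every Width

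When $B>1$, a participant who has suffered a miss remains relevant and cannot simply be set aside. We reuse such participants and add noise to the counts. Let $\widetilde X_r^k$ equal $X_r^k$ if fewer than $B$ misses of type $k$ have occurred before round $r$, and zero otherwise.

> **Cohort algorithm.** Open $m$ conversations. At each round $r$, do the following for each $k$.
>
> 1. Scan $g=G-1,G-2,\dots,0$. Partition $\{g+1,\dots,G\}$ into at most $L=1+\log_2G$ dyadic intervals.
> 2. When an interval is first needed in this scan, count the participants whose $\widetilde X_r^k$ lies in it. Add independent $\mathcal N(0,\sigma^2)$ noise and store the result.
> 3. Let $\widehat F(g)$ be the sum of the stored counts for the partition, divided by $m$. Stop and set $\theta_r^k=g$ when $\widehat F(g)\ge(1-\gamma/2)a_r^k$ or $g=0$.
>
> Then show the sets (2) to all participants.

The direction of the scan matters. A participant affects a count only in rounds where that participant suffers a counted miss. The noise therefore needs to grow with $\sqrt B$ only.

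For a smaller width, divide the rounds into blocks and use a fresh cohort for each block. Each cohort first passes through the rounds whose thresholds are already fixed.

**Theorem 5.2 (Upper bound).** *Let $m_1=\lceil C\ell^2/(\gamma^2a)\rceil$ for a sufficiently large absolute constant $C$.*

*(a) If $w\ge\lceil\sqrt B\rceil m_1$, there is a successful study with $n=\lceil\sqrt B\rceil m_1$.*

*(b) For every smaller $w\ge1$, there is a successful study with $n\le\min\{2Nm_1,\ 4Nm_1^2/w\}$.*

## 6 Lower Bounds and the Critical Width

The counted miss probabilities sum to at most $B$, so budgets with $aN$ much larger than $B$ cannot be spent. Our lower bounds cover the remaining range, up to a constant.

**Theorem 6.1 (Lower bound).** *Let all budgets equal $a$, with $aN\le B/32$ and $G\ge8/(\gamma a)$. Use two labels and the activations (1). There are an absolute constant $c>0$ and a score function for which every successful study satisfies the following.*

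*(a) $n\ge1/(4a)$. If the study is passive, then $n\ge(1/2+a)^{1-N}/(4a)$.*

*(b) If $w\le c\sqrt B/(a\ell)$, then*

$$n\ge\frac{cN}{\ell^2\,a(1+aw)}.$$

*(c) At every width, $n\ge c\sqrt B/(a\ell)$.*

Part (a) confirms the concern of [1] for passive data. The other parts combine with Theorem 5.2 to give our main result.

**Corollary 6.2 (Optimal number of participants).** *Fix $\gamma$ and assume the conditions of Theorem 6.1. Up to powers of $\ell$, the smallest number of participants in a successful study of width $w$ is*

$$
n^\star\asymp
\begin{cases}
\dfrac{N}{a(1+aw)}, & w\le \dfrac{c\sqrt B}{a\ell},\\[3mm]
\dfrac{\sqrt B}{a}, & w\ge \lceil\sqrt B\rceil m_1=\Theta\Big(\dfrac{\ell^2\sqrt B}{a}\Big).
\end{cases}
$$

Across a polylogarithmic range of widths, the cost thus falls by a factor of about $N/B$.

The hard population divides the dialogue into stretches. In each stretch, a fresh and unpredictable fraction of about $a$ of the humans carries all the information about the correct thresholds. Calibrating a stretch of about $h^2$ rounds requires $h$ of these humans, even with branching. Participants who leave a stretch before it is calibrated enter the wrong continuation and become useless. Those kept waiting supply only about $aw$ informative humans for the next stretch. Taking $h$ somewhat larger than $aw$ forces about $h/a$ new recruits in every stretch.

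## 7 Discussion and Future Work

Feedback within a conversation does not prevent offline calibration, and the cost of calibration is governed by the width of the study. The upper bounds use only that $X_r^k$ depends on earlier thresholds. They therefore also apply to other interactive systems whose episodes can be run in parallel.

Unlike the online guarantee of [1], ours require future users to come from the study's population, and labels must be known during the study. Rules that depend on later rounds are controlled conservatively through their activations. Calibration makes each threshold tight given the earlier ones, which does not imply minimum total set size over all policies.

The lower bounds are worst-case statements about fixed schedules that are calibrated at every round. They do not apply to lotteries over policies or to a constraint on total error alone. We have not determined the logarithmic factors or the optimal dependence on $\gamma$.

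# Appendix

## A Proofs

### A.1 Proof of Theorem 5.1

Fix $k$ and condition on all the variables $Z$ of the other cohort. Carry out the markings in cohort $k$ one at a time. Each marking selects the unmarked participant who maximizes some function $X_r^k(\cdot,\theta_{<r})$. The other rule's thresholds are determined by its cohort and the earlier thresholds. Hence the next function is determined by the maxima observed so far.

Let $D_i$ be the set of $z$ at which each of the first $i$ functions is below its observed maximum. We claim that, given the indices and values of these maxima, the $m-i$ unmarked participants are independent with law $P(\cdot\mid D_i)$.

This holds for $i=0$. If it holds for $i$, the next function takes independent, identically distributed, atomless values on the unmarked participants. Conditioning on the index and value of the maximum leaves the others independent with law $P(\cdot\mid D_{i+1})$, which proves the claim. By the probability integral transform, $P(D_{i+1})/P(D_i)$ has law $\mathrm{Beta}(m-i,1)$, independently of the past.

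The product of the first $j^k$ ratios has the law of the $j^k$-th largest of $m$ uniform variables. Thus $V^k=1-P(D_{j^k})$ has the stated law. Every user who suffers a miss lies outside $D_{j^k}$. If all $t_r^k$ are positive, the converse holds up to a null set. The relation between misses and errors in Section 4.1 completes the proof. ∎

### A.2 Proof of Theorem 5.2

An algorithm is $(\xi,\zeta)$-*private* if replacing one input point changes the probability $p$ of any output event to at most $e^\xi p+\zeta$. We use three standard facts [22]:

- Post-processing preserves privacy.
- Privacy parameters add under adaptive composition.
- Selecting $j$ with probability proportional to $e^{\xi m u_j/2}$ is $(\xi,0)$-private if replacing one point changes each $u_j$ by at most $1/m$.

Write $P_m\phi$ and $P\phi$ for the sample and population means of $\phi$. The next lemma is a multiplicative form of the monitor argument [11, 12].

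**Lemma A.1.** *Suppose a $(\xi,\zeta)$-private algorithm receives $m$ independent draws from $P$ and outputs a function $\phi$ with values in $[0,1]$. For every integer $M\ge1$, each of*

$$P_m\phi-e^{2\xi}P\phi\qquad\text{and}\qquad e^{-2\xi}P\phi-P_m\phi$$

*exceeds $x=2M\zeta+4\ln(M+1)/(\xi m)$ with probability at most $1/M$.*

*Proof.* Let $u$ be either quantity. Run $M$ independent copies, obtaining $(\phi_j,u_j)$, and add $\phi_0=0$ and $u_0=0$. Select $J$ with probability proportional to $e^{\xi m u_j/2}$. The pair $(J,\phi_J)$ is $(2\xi,\zeta)$-private in all $Mm$ points.

Replace the $i$-th point $Z_{j,i}$ of copy $j$ by a fresh draw. Privacy shows that each of

$$\mathbb E[\mathbf 1\{J=j\}\phi_j(Z_{j,i})],\qquad \mathbb E[\mathbf 1\{J=j\}P\phi_j]$$

is at most $e^{2\xi}$ times the other, plus $\zeta$. Averaging over $i$ and summing over $j$ gives $\mathbb Eu_J\le M\zeta$.

The selection distribution has entropy at most $\ln(M+1)$, so $\mathbb Eu_J\ge\mathbb E\max_ju_j-2\ln(M+1)/(\xi m)$. Therefore $\mathbb E\max_ju_j\le x/2$. If $\mathbb P(u>x)>1/M$, this expectation would be at least $(1-1/e)x$, a contradiction. ∎

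**Step 1: Privacy of the cohort algorithm.** Every noisy count refers to a set $\{z:\widetilde X_r^k(z,\theta_{<r})\in I\}$ that is determined by earlier noisy counts. The interval $I$ lies above the threshold eventually selected. So any $z$ in this set has a counted miss at $(k,r)$ under the output schedule. A value lies in at most $L$ dyadic intervals. Hence, along every run, every possible $z$ belongs to at most $2BL$ of these sets.

Consider two cohorts that differ in one participant, and let $\Delta_j$ be the difference between their $j$-th counts along a given run. The $\Delta_j$ are predictable and satisfy $\sum_j\Delta_j^2/\sigma^2\le v:=4BL/\sigma^2$. With $\nu_j$ denoting the noise, the log-likelihood ratio is

$$\sum_j\frac{\Delta_j\nu_j}{\sigma^2}+\sum_j\frac{\Delta_j^2}{2\sigma^2}.$$

By the Gaussian exponential martingale, it exceeds $v/2+\sqrt{2v\ln(1/\zeta)}$ with probability at most $\zeta$. Set

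$$\xi=\frac{\gamma}{32},\qquad M=\Big\lceil\frac{8NG}{\beta}\Big\rceil,\qquad \zeta=\frac{\gamma a}{64M},\qquad \sigma=\frac{C'\ell\sqrt B}{\gamma}.$$

Both $L$ and $\ln(1/\zeta)$ are $O(\ell)$. A large absolute constant $C'$ therefore makes the schedule $(\xi,\zeta)$-private.

**Step 2: Accuracy of the counts.** Take $m=\lceil\sqrt B\rceil m_1$, and write $F(g)=P(\widetilde X_r^k>g)$. Apply Lemma A.1 to each of the $2NG$ functions $\mathbf 1\{\widetilde X_r^k(\cdot,\theta_{<r})>g\}$. For large $C$ we have $x\le\gamma a/16$. With probability at least $1-\beta/2$, every sample mean is then within $\gamma F(g)/8+\gamma a/16$ of $F(g)$.

We may draw the noise for all rounds, rules and intervals in advance. With probability at least $1-\beta/2$, every noise sum used in a scan has absolute value at most $\sigma\sqrt{2L\ln(8NG/\beta)}$. This is at most $\gamma am/16$ for large $C$. On the intersection of the two events,

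$$|\widehat F(g)-F(g)|\le\frac\gamma8\big(F(g)+a\big)\tag{3}$$

at every point scanned.

**Step 3: Calibration.** Suppose the scan stops at $g$. Either $g+1=G$ and $F(g+1)=0$, or the scan passed $g+1$ and (3) gives

$$F(g+1)\le\frac{1-3\gamma/8}{1-\gamma/8}\,a_r^k\le(1-\gamma/4)a_r^k.$$

Assumption 4.1 now yields $\mu_r^k=F(g)\le a_r^k$. If $g>0$, the stopping condition and (3) give

$$F(g)\ge\frac{1-5\gamma/8}{1+\gamma/8}\,a_r^k\ge(1-\gamma)a_r^k.$$

This proves (a).

**Step 4: Smaller widths.** Let $u=\max\{1,\lfloor w/m_1\rfloor\}$, so that $u^2\le B\le N$. Use a fresh cohort of size $um_1$ for each block of $u^2$ rounds. Within a block, a participant has at most $u^2$ counted misses of each type. Conditional on earlier blocks, Steps 1–3 therefore apply with $u^2$ in place of $B$ in the privacy bound and in $\sigma$. The union bounds still range over $2NG$ triples in total, so the failure probability remains at most $\beta$.

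If $w\ge m_1$, each cohort fits within the width. Otherwise $u=1$, and we can meet the participants one at a time, recording their two values at the relevant round. The total number is $\lceil N/u^2\rceil um_1\le2Nm_1/u$. Since $u\ge\max\{1,w/(2m_1)\}$, this proves (b). ∎

### A.3 Fingerprinting on a Tree

Fix positive integers $b$ and $h$, and consider the following game. Each binary string $v$ of length less than $b$ is a node with a hidden bias $p_v$. The biases are independent and uniform on $[0,1]$. There are $h-1$ tokens. Given the biases, token $i$ has independent bits $x_{i,v}\sim\mathrm{Bernoulli}(p_v)$.

The player places tokens at the root and moves them downward in any order. Moving token $i$ from $v$ to its child $vo$, where $o\in\{0,1\}$, adds $o(x_{i,v}-p_v)$ to a hidden *tally* that starts at zero. A token becomes permanently *silent* once its tally reaches $2\sqrt b$. On arriving at $v$, a token reveals $x_{i,v}$ unless it is silent, in which case it reveals only its silence.

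Finally, the player outputs a path $\pi\in\{0,1\}^b$. A path is *consistent* if it takes direction $1$ at each of its nodes with $p_v>3/4$, and direction $0$ at each with $p_v<1/4$.

**Lemma A.2.** *Every player outputs a consistent path with probability at most*

$$(b+1)^{2h}\exp\Big(\frac{\sqrt b}{8}-\frac{b}{512h}\Big).$$

*Proof.* We may assume that the player is deterministic.

**Step 1: One node.** Let $p$ be uniform, and let $o\in\{0,1\}$ be a function of at most $h-1$ conditionally independent $\mathrm{Bernoulli}(p)$ bits $x_i$. Put

$$W=o\sum_i(x_i-p)+\mathbf 1\{o\text{ is inconsistent with }p\}.$$

Let $f(p)=\mathbb E[o\mid p]$. Differentiation gives $\mathbb E[o\sum_i(x_i-p)\mid p]=p(1-p)f'(p)$. Integrating by parts, and then minimizing pointwise over $f(p)\in[0,1]$, gives

$$
\begin{aligned}
\mathbb EW&=\int_0^1(2p-1)f\,dp+\int_0^{1/4}f\,dp+\int_{3/4}^1(1-f)\,dp\\
&\ge\int_{1/4}^{1/2}(2p-1)\,dp+\int_{3/4}^1(2p-1)\,dp=\frac18.
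\end{aligned}
$$

Also $|W|\le h$ and $\mathbb EW^2\le(h-1)/2+2\le2h$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$,

$$\mathbb E\,e^{-W/(32h)}\le1-\frac1{256h}+\frac1{512h}\le e^{-1/(512h)}.\tag{4}$$

**Step 2: Fixing the branching pattern.** Let $v_1,\dots,v_b$ be the nodes of the output path. Let $d_i$ be the number of these nodes that token $i$ visits, and let $s_i$ be the total number of bits it reveals. There are at most $(b+1)^{2h}$ possible patterns $(d,s)$. Fix one, and define

$$A_j=\{i:\min(d_i,s_i)\ge j\},\qquad W_j=\pi_j\sum_{i\in A_j}(x_{i,v_j}-p_{v_j})+\mathbf 1\{\pi_j\text{ is inconsistent with }p_{v_j}\}.$$

Suppose this pattern occurs and $\pi$ is consistent. A token that contributes to some $W_j$ is not silent on reaching node number $\min(d_i,s_i)$ of the path. Its total contribution is therefore at most $2\sqrt b+1\le3\sqrt b$. Hence $\sum_jW_j\le3h\sqrt b$.

Now modify the game so that token $i$ reveals bits at its first $s_i$ nodes and is silent afterward, regardless of its tally. Whenever the original game has pattern $(d,s)$, the two games run identically. It thus suffices to bound, in the modified game, the probability of

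$$\mathcal E=\Big\{\text{each token }i\text{ visits exactly }d_i\text{ nodes of }\pi,\ \text{ and }\sum_jW_j\le3h\sqrt b\Big\}.$$

**Step 3: Exposing the output path in order.** We generate the node variables from two independent supplies: a table with an entry for every node, and a sequence $(p_j,(x_{i,j})_i)_{j\le b}$. Call the root *spine node* $1$. Suppose spine node $j$ is the last one designated, and a token with $d_i>j$ moves from it to an unvisited child. That child becomes spine node $j+1$.

Spine node $j$ receives the $j$-th entry of the sequence. Every other node receives its table entry when first visited. At the end, if the output path extends the spine through unvisited nodes, we extend the spine along it. All remaining nodes receive their table entries. Each node receives a fresh entry, chosen before that entry is observed, so this procedure generates the correct distribution.

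On $\mathcal E$, the tokens that visit $v_{j+1}$ are exactly those with $d_i>j$. By induction on $j$, the spine is then the output path. We may therefore halt the run, without affecting $\mathcal E$, if a token with $d_i<j$ is about to reach spine node $j$, or if the spine cannot be completed to the output path.

Let $o_j$ be the direction from spine node $j$ to spine node $j+1$, and let $o_b=\pi_b$. Set $o_j=0$ if the run halts before it is determined. Until $o_j$ is determined, the player sees only table entries and bits $x_{i,j'}$ with $j'\le j$ and $i\in A_{j'}$. So, given the table and the first $j-1$ entries of the sequence, $o_j$ is a function of $(x_{i,j})_{i\in A_j}$.

Define $W'_j$ as in Step 1 from $o_j$, $p_j$ and these bits. Applying (4) successively gives $\mathbb E\exp\big(-\sum_jW_j'/(32h)\big)\le e^{-b/(512h)}$. Since $W'_j=W_j$ on $\mathcal E$, Markov's inequality yields

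$$\mathbb P(\mathcal E)\le\exp\Big(\frac{3\sqrt b}{32}-\frac b{512h}\Big).$$

Summing over the patterns proves the lemma. ∎

### A.4 Proof of Theorem 6.1

**Step 1: A family of populations.** Choose an integer $b\le N$ and probabilities $\rho,q$ such that

$$\rho q=2a,\qquad q(b-1)\le B/16.\tag{5}$$

Conversations last $Jb$ rounds, where $J=\lfloor N/b\rfloor$. A population is specified by biases $p_v\in[0,1]$, one for each binary string of length less than $Jb$.

The true label is uniform on the two labels. The score function reads both scores from the human's latest message. The human always proposes the wrong label, with score $G/2$. She records $o_r=1$ if $C_r$ contains that label and $o_r=0$ otherwise. Her *node* at round $r$ is $v=o_1\cdots o_{r-1}$.

A *chamber of depth $j$* consists of the $b$ levels of nodes that start at a given string of length $(j-1)b$. On entering a chamber, the human becomes *informed* for that chamber with probability $\rho$, independently of the past. An informed human draws bits $x_v\sim\mathrm{Bernoulli}(p_v)$ and keeps a fresh tally, exactly as a token does in Section A.3.

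At each round, an informed human independently adds the true label to $H_r$ with probability $q$. Its score is then uniform on $\{G/2+1,\dots,G\}$ if $x_v=1$ and she is not silent, and uniform on $\{1,\dots,G/2\}$ otherwise. In every other case, the true label lies outside $H_r$ and has a uniform score on $\{1,\dots,G\}$. All atoms of $X_r^k$ at positive values are at most $2/G$, so Assumption 4.1 holds.

**Step 2: Calibrated schedules follow consistent paths.** Under a fixed schedule, everyone follows the path $o_r=\mathbf 1\{\theta_r^{\mathrm{CH}}\ge G/2\}$. Fix a round $r\le Jb$ with node $v$, and condition on the human being informed in the current chamber.

Her tally is a martingale with variance at most $b/4$. By Kolmogorov's inequality, she is silent with probability at most $1/16$. The expected number of earlier rounds in which she proposed the truth is at most $q(b-1)+2aN\le B/8$. So she has already had $B$ misses of type CH with probability at most $1/8$.

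If $o_r=0$, every score in the upper half is missed, and $\mu_r^{\mathrm{CH}}\ge2a(p_v-3/16)$. This exceeds $a$ when $p_v>3/4$.

If $o_r=1$, the threshold is positive and $\mu_r^{\mathrm{CH}}\le2ap_v$. This is below $(1-\gamma)a$ when $p_v<1/4$.

Thus the path of a calibrated schedule is consistent. From now on the biases are random. A successful study outputs a consistent path with probability at least $3/4$ over all the randomness.

**Step 3: Proof of (a).** Take $b=q=1$ and $\rho=2a$, and let the $p_v$ be independent fair bits. There is exactly one consistent path. Let $\mathcal V$ be the event that some participant is informed at its last node. Outside $\mathcal V$, flipping that node's bit changes the consistent path and leaves the study's observations unchanged. Hence

$$\frac34\le\mathbb P(\mathcal V)+\frac{1-\mathbb P(\mathcal V)}2,$$

so $\mathbb P(\mathcal V)\ge1/2$. For any study, $\mathbb P(\mathcal V)\le2an$.

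In a passive study, a conversation has no information about the current bit unless its own participant is informed. It therefore stays on the consistent path for one more round with conditional probability at most $2a+(1-2a)/2=1/2+a$. This gives $\mathbb P(\mathcal V)\le2an(1/2+a)^{N-1}$ and proves (a).

**Step 4: Parameters for (b).** Let $\Lambda=\lceil C_1\ell\rceil$ for a large absolute constant $C_1$, and take $c$ small in terms of $C_1$. The claim is immediate if $n>N/a$, and it follows from (a) if $N<\Lambda$. Assume that neither holds, and set

$$h=\lceil8aw\rceil,\qquad b=\Lambda h^2,\qquad q=\min\Big\{1,\frac{B}{16b}\Big\},\qquad\rho=\frac{2a}q.$$

Either $h=1$ or $h\le16aw$. In both cases, the hypothesis $aw\le c\sqrt B/\ell$ implies

$$h^2\le B,\qquad b\le N,\qquad128\Lambda\,aw\,h\le B.$$

Since $\rho=\max\{2a,\,32ab/B\}$ and $aN\le B/32$, we obtain

$$\rho\le1,\qquad\rho\le32a\Lambda,\qquad\rho w\le h/4.\tag{6}$$

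Condition (5) also holds. Draw all the biases independently and uniformly from $[0,1]$.

**Step 5: No chamber is solved early.** After the study ends, let one fictitious, uninformed participant walk down the output path. Call an exit from a chamber *early* if fewer than $h$ informed participants have entered that chamber before it. Let $\mathcal G$ be the event that no early exit follows a path that is consistent within its chamber.

At most $(n+1)J$ chambers are entered, and each has at most $n+1$ exits. Fix $i$ and $i'$, and consider the $i'$-th exit from the $i$-th chamber to be entered. When this chamber is first entered, its biases are independent of everything observed so far.

A player in Lemma A.2 can therefore simulate the whole study. It generates all other chambers and all uninformed behavior itself, and it uses one token for each informed participant who enters this chamber. Behavior after leaving the chamber does not depend on the chamber's biases, given the path taken. The player outputs the path of the $i'$-th exit, or an arbitrary path if that exit is not early or never occurs.

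Each of $n+1$, $J$ and $b+1$ is at most $e^\ell$. Lemma A.2 and a union bound give, for large $C_1$,

$$\mathbb P(\mathcal G^c)\le e^{3\ell}\exp\Big(h\Big[2\ell+\frac{\sqrt\Lambda}8-\frac\Lambda{512}\Big]\Big)\le\frac14.$$

So with probability at least $1/2$, the event $\mathcal G$ holds and the output path is consistent.

**Step 6: Counting recruits.** Number the moves of the study, and set $t_0=0$. Let $t_j$ be the move at which, for the $h$-th time after $t_{j-1}$, an informed participant enters a chamber of depth $j$. Set $t_j=\infty$ if there is no such move.

On $\mathcal G$, a chamber of depth $j$ that is reached by a consistent path can be entered only after $t_{j-1}$. This is clear for $j=1$. For the induction step, entering such a chamber of depth $j+1$ requires a consistent exit from its parent chamber. On $\mathcal G$, at least $h$ informed participants have entered the parent by then. By induction they all entered after $t_{j-1}$, so $t_j$ has passed. Applying the same reasoning to the last exit of the fictitious participant gives

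$$\mathbb P(t_J<\infty)\ge1/2.\tag{7}$$

Call an entry by a real participant into a chamber of depth $j$ *timely* if it occurs during $(t_{j-1},t_j]$. That participant was either open just after move $t_{j-1}$ or recruited during this interval. Each participant enters depth $j$ at most once, and the intervals are disjoint. There are therefore at most $Jw+n$ timely entries in total.

Whether an entry is timely is determined before we draw whether the entrant is informed. The expected number of informed timely entries is thus at most $\rho(Jw+n)$. When $t_J<\infty$, there are exactly $Jh$ of them. By (7),

$$\frac{Jh}2\le\rho(Jw+n).$$

Using (6) and $J\ge N/(2b)$, we conclude that

$$n\ge\frac{Jh}{4\rho}\ge\frac{N}{256\,a\Lambda^2h}.$$

Since $h\le8(1+aw)$ and $\Lambda=O(\ell)$, this proves (b).

**Step 7: Proof of (c).** Suppose $n<c\sqrt B/(a\ell)$. A study with $n$ participants has width at most $n$, so (b) applies with $w=n$. By (a), $1+an\le5an$. Therefore

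$$5(an)^2\ge an(1+an)\ge\frac{cN}{\ell^2}\ge\frac{cB}{\ell^2}.$$

For $c\le1/5$, this gives $n\ge c\sqrt B/(a\ell)$, a contradiction. ∎
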